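\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\pp}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\rr}{{\mathbb R}}
\newcommand{\cala}{{\mathcal A}}
\newcommand{\calc}{{\mathcal C}}
\newcommand{\cald}{{\mathcal D}}
\newcommand{\call}{{\mathcal L}}
\newcommand{\calp}{{\mathcal P}}
\newcommand{\veps}{\varepsilon}
\newcommand{\one}{{\mathbf 1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\val}{val}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Lyapunov Spectra of Sparse Linear Cocycles:\\ Acyclic Shape Graphs and Weak I.I.D.\ Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

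\begin{document}
\maketitle

\begin{abstract}
For stationary ergodic matrix cocycles whose shape graph has no cycles apart from single self-loops, Rastegar bounded the top Lyapunov exponent by $\beta+\log k$, where $\beta$ is the largest loop exponent and $k$ is the number of shapes. Under the usual integrability condition alone, we show that the exponent equals $\beta$ and identify the whole spectrum. We then allow cycles. Consider an i.i.d.\ cocycle with finite second logarithmic moments, made of a diagonal part and of couplings along a strongly connected graph, each cycle carrying a positive power of a small parameter $\veps$. We prove that the sum of the top $r$ exponents exceeds its uncoupled value by at most $(\kappa_r+o(1))/\log(1/\veps)$, where $\kappa_r$ is the growth rate of a Brownian passage time. Equality holds, for entries of arbitrary sign, if the couplings are nondegenerate and the inverse matrices satisfy a moment condition. Under these assumptions, an $\veps$-perturbation of a triangular $d\times d$ cocycle with i.i.d.\ diagonal entries of logarithmic variance $\sigma^2$ has exponents $\gamma_j=\beta+((d+1-2j)\sigma^2+o(1))/\log(1/\veps)$.
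\end{abstract}

\section{Introduction}

The Lyapunov exponents of a product of random matrices measure its exponential growth, and they can seldom be written down; see \cite{arnold,viana} for the general theory. Zero patterns are one of the few sources of exact information. Rastegar \cite{ras} recently encoded such patterns by shape graphs and, for graphs without feedback, bounded the top exponent by an ``energy'' term plus a combinatorial ``entropy'' term. In this paper we ask what the true correction to the energy is. We answer the question in the setting of \cite{ras}, and asymptotically for a class of i.i.d.\ cocycles with weak feedback.

Write $[d]=\{1,\dots,d\}$, and let $\|\cdot\|$ denote the maximum norm on vectors and the induced operator norm. Let $\cala=(A_n)_{n\ge1}$ be a stationary ergodic sequence of real $d\times d$ matrices with
\begin{equation}\label{int}
\E\log^+\|A_1\|<\infty ,
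\end{equation}
and put $X_n=A_n\cdots A_1$. We list the exponents $\gamma_1\ge\dots\ge\gamma_d\ge-\infty$ with multiplicity. They are the growth rates of the singular values of $X_n$, and
\begin{equation}\label{king}
\Lambda_r(\cala):=\gamma_1+\dots+\gamma_r=\lim_{n\to\infty}\frac1n\E\log\|\wedge^rX_n\|=\inf_{n\ge1}\frac1n\E\log\|\wedge^rX_n\|,
\end{equation}
where $\wedge^rX$ is the matrix of $r\times r$ minors of $X$.

A \emph{shape set} is a family $\call=\{L_1,\dots,L_k\}$ of nonzero zero--one matrices with disjoint supports. We say that $\cala$ is \emph{carried by} $\call$ if $A_n=\sum_sA_{n,s}$, where $A_{n,s}$ vanishes outside the support of $L_s$. We then write $\cala_s=(A_{n,s})_{n\ge1}$ and $\beta_s=\gamma_1(\cala_s)$. The vertices of the \emph{shape graph} are the zero patterns of the nonempty products of the $L_s$, and an edge with label $s$ leads from $v$ to the pattern of $L_sv$. The structural hypothesis of \cite{ras} is the following.
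\begin{itemize}
\item[(S)] The only directed cycles of the shape graph are self-loops, and at each nonzero vertex at most one label gives a self-loop.
\end{itemize}
The labels of self-loops at nonzero vertices are called \emph{loop labels}, and $\beta$ denotes the maximum of $\beta_s$ over them, with $\max\emptyset=-\infty$. The main theorem of \cite{ras} gives this estimate.

\begin{proposition}[{\cite[Section 4]{ras}}]\label{old}
Assume \eqref{int} and {\rm(S)}. Suppose that for each loop label $s$ the matrix $A_{1,s}$ is a.s.\ invertible and $\E\log^+\|A_{1,s}^{-1}\|<\infty$. Then $\gamma_1(\cala)\le\beta+\log k$.
\end{proposition}

The same theorem replaces $k$ by a branching number $k_*\le k$ when the zero pattern is a vertex, and gives a lower bound for nonnegative matrices under further conditions on the graph. It is remarked in \cite{ras} that a finer count of walks can lower the entropy term, to zero for an acyclic transition graph. Graphs with cycles are left open there.

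Two lines of earlier work bear on the problem. The first is the reduction of a block-triangular cocycle to its diagonal blocks, due to Furstenberg and Kifer \cite{fk} and Hennion \cite{hen}; see also \cite{key}. The second concerns the simplest cycle, the random field Ising transfer matrix $\left(\begin{smallmatrix}1&\veps\\ \veps Z&Z\end{smallmatrix}\right)$ studied by Derrida and Hilhorst \cite{dh}. If $\E\log Z=0$, its top exponent is asymptotic to $\Var(\log Z)/(4\log(1/\veps))$. This law was established in a series of papers starting with Giacomin and Greenblatt \cite{gg,col1,cggh}, and Collin \cite{col2} proved it under finite variance alone. De Moor, Sadel and Schulz-Baldes \cite{dss} treat more general $2\times2$ matrices, including signed ones. In physics the logarithmic law is known as coupling sensitivity \cite{daido}. In higher dimension the exponents of compactly supported laws are known to be continuous \cite{aev}, and moduli of continuity are available under additional hypotheses \cite{bstv,lv}, following \cite{tv} in dimension two. We know of no earlier theorem that gives the coefficient of $1/\log(1/\veps)$ for general distributions when $d\ge3$.

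The paper is arranged as follows. Section~\ref{block} shows that (S) and \eqref{int} imply $\gamma_1=\beta$, with no assumption on invertibility or signs. It also gives the remaining exponents and characterizes the shape sets for which such a formula holds (Theorem~\ref{acyclic}). Section~\ref{passage} introduces a Brownian passage time and evaluates its growth rate in the triangular case by means of Young tableaux. Section~\ref{feedback} contains our main result, Theorem~\ref{main}. It concerns i.i.d.\ cocycles with second logarithmic moments that consist of a diagonal part and couplings whose cycles are damped by powers of $\veps$. If the couplings are nondegenerate and the inverses satisfy a moment condition, then
\[
\gamma_1+\dots+\gamma_r=\beta^{(r)}+\frac{\kappa_r+o(1)}{\log(1/\veps)},\qquad r\in[d],
\]
where $\beta^{(r)}$ is the uncoupled value. The upper bound holds without these two conditions. Corollary~\ref{tri} makes the constants explicit for perturbations of triangular cocycles. Section~\ref{disc} lists what remains open.

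\section{Block-triangular matrices and acyclic shape graphs}\label{block}

We first record the Furstenberg--Kifer reduction in a form that allows singular matrices. The lemma is essentially known \cite{fk,hen,key}, and we include a short proof.

\begin{lemma}\label{fkl}
Let $\cala$ be stationary and ergodic, satisfy \eqref{int}, and be block upper triangular for a fixed partition of $[d]$. Then its exponents are those of its diagonal blocks taken together, with multiplicity.
\end{lemma}

\begin{proof}
Let $\cald=(D_n)$ be the block-diagonal part. The singular values of a block-diagonal matrix are those of its blocks, so it suffices to show that $\Lambda_r(\cala)=\Lambda_r(\cald)$ for all $r$. For $0<\eta<1$, conjugation by a constant diagonal matrix multiplies block $(i,j)$ by $\eta^{j-i}$. It preserves the exponents and does not increase $\|A_n\|$. The conjugated product $X_n^\eta$ tends to $D_n\cdots D_1$ as $\eta\to0$. By \eqref{king} and Fatou's lemma, $n\Lambda_r(\cala)\le\E\log\|\wedge^r(D_n\cdots D_1)\|$ for every $n$. Hence $\Lambda_r(\cala)\le\Lambda_r(\cald)$.

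Each minor of $X_n^\eta$ is the corresponding minor of $X_n$ times a power of $\eta$. Its limit is therefore either that minor or zero. Thus $\|\wedge^r(D_n\cdots D_1)\|\le\|\wedge^rX_n\|$, which gives the reverse inequality.
\end{proof}

The \emph{coordinate graph} of $\call$ has vertex set $[d]$ and an edge $j\to i$ with label $s$ whenever $L_s(i,j)=1$. We call $\call$ \emph{pure} if, within each strongly connected component of this graph, all edges have the same label.

\begin{theorem}\label{acyclic}
Let $\call$ be a shape set, and let $\cala$ be a stationary ergodic cocycle carried by $\call$ and satisfying \eqref{int}.
\begin{itemize}
\item[(a)] If $\call$ is pure, then the finite exponents of $\cala$ are the finite exponents of $\cala_1,\dots,\cala_k$ taken together, with multiplicity. In particular $\gamma_1(\cala)=\max_s\beta_s$.
\item[(b)] If {\rm(S)} holds, then $\call$ is pure and $\gamma_1(\cala)=\beta$.
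\item[(c)] If $\call$ is not pure, then it carries a bounded stationary ergodic cocycle with $\gamma_1=0$ and $\beta_s=-\infty$ for all $s$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Order the strongly connected components so that $A_n$ and all the $A_{n,s}$ are block upper triangular. On a component whose edges have label $s$, the diagonal blocks of $A_n$ and $A_{n,s}$ agree, and those of $A_{n,s'}$ vanish for $s'\ne s$. On a component without edges all these blocks vanish. Now apply Lemma~\ref{fkl} to $\cala$ and to each $\cala_s$.

(b) In a component with at least one edge, take a closed walk that uses every edge, and repeat it forever. The products of the $L_s$ along this walk are all nonzero. Its labels therefore define an infinite walk through nonzero vertices of the shape graph. By (S), that walk eventually stays at one vertex. Every label of the component is then a self-loop at this vertex, so the component has a single label, and it is a loop label. If $s$ is not a loop label, then all diagonal blocks of $\cala_s$ vanish and $\beta_s=-\infty$. Part (a) gives $\gamma_1=\beta$.

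(c) Some closed walk $e_0,\dots,e_{q-1}$ in the coordinate graph uses two labels. Let $h$ be uniform modulo $q$, and let $A_n$ be the matrix unit of the edge $e_{n+h}$, with indices modulo $q$. Then $\|X_n\|=1$ for all $n$, while each $A_{n,s}$ vanishes at least once per period.
\end{proof}

For example, in the DAG-supported models of \cite{ras} the exponents are exactly the numbers $\E\log|A_1(i,i)|$. Part (c) shows that, for a shape set that is not pure, no constant can be added to $\max_s\beta_s$ to give a general bound. The strength of the feedback has to enter. The next section constructs the constant that measures its effect.

\section{Passage times}\label{passage}

Let $G$ be a finite, strongly connected directed graph on $[d]$ with edge set $E$. Loops and parallel edges are allowed. Each edge has a cost $c_e\ge0$, and we assume that
\begin{equation}\label{girth}
\text{every directed cycle of $G$ has total cost at least $g$, for some $g>0$.}
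\end{equation}
Let $\rho(i,j)$ be the least cost of a path from $i$ to $j$, with $\rho(i,i)=0$. For $r$-element subsets of $[d]$, called $r$-sets, put
\[
\rho(I,J)=\min_{\phi}\sum_{i\in I}\rho(i,\phi(i)),\qquad \rho_*=\max_{I,J}\rho(I,J),
\]
where $\phi$ runs over the bijections from $I$ to $J$. This function satisfies the triangle inequality. An optimal $\phi$ can be chosen to fix $I\cap J$, because replacing $h\mapsto i\mapsto j$ by $h\mapsto j$ and $i\mapsto i$ does not raise the cost.

Fix a nonempty family $\calc$ of $r$-sets. For $f:[0,\infty)\to\rr^d$ write $f_I=\sum_{i\in I}f_i$, and for $\lambda>0$ define the \emph{passage time}
\[
H_{p,q}(f,\lambda)=\sup\Big\{\sum_{k=0}^m\big(f_{I_k}(t_{k+1})-f_{I_k}(t_k)\big)-\lambda\sum_{k=1}^m\rho(I_{k-1},I_k)\Big\}.
\]
The supremum is over $m\ge0$, sets $I_0,\dots,I_m\in\calc$ and times $p=t_0\le\dots\le t_{m+1}=q$. We abbreviate $H_{0,q}$ to $H_q$. Consecutive sets may be assumed distinct. If such a sequence returns to a set, the paths followed by its elements contain a cycle of $G$. Hence \eqref{girth} gives
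\begin{equation}\label{few}
m\le C\Big(1+\sum_{k=1}^m\rho(I_{k-1},I_k)\Big).
\end{equation}
Here and below $C$ denotes a constant that depends only on $G$ and its costs. Cutting and joining paths gives
\begin{equation}\label{add}
H_q\le H_p+H_{p,q}\le H_q+\lambda\rho_*,\qquad p\le q.
\end{equation}

We shall work with a large parameter $\Gamma$, on time windows of length $N=\lfloor T\Gamma^2\rfloor$ with $T>0$ fixed. The following lemma lets us pass from estimates in probability to expectations.

\begin{lemma}\label{ui}
For each large $\Gamma$, let $(Y_n)$ be a process with values in $[-\infty,\infty)$, adapted to a filtration $(\mathcal F_n)$, with $Y_0=0$. Suppose that $Y_n\le Y_{n-1}+Z_n$, where $Z_n\ge0$ and the $Z_n^2$ are uniformly integrable over $n$ and $\Gamma$. Suppose also that, for some constant $M>0$ and all $n$ and $\Gamma$,
\[
\pp\big(Y_{n+j}\le Y_n+M\Gamma\text{ for all }j\le\Gamma^2\,\big|\,\mathcal F_n\big)\ge\tfrac12 .
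\]
Then $Y_N^+/\Gamma$ is uniformly integrable along every sequence $\Gamma\to\infty$.
\end{lemma}

\begin{proof}
Let $\tau_0=0$, let $\tau_{k+1}$ be the first $n>\tau_k$ with $Y_n>Y_{\tau_k}+M\Gamma$, and put $K=\max\{k:\tau_k\le N\}$. Then
\[
\frac{Y_N}{\Gamma}\le(M+1)(K+1)+\frac1\Gamma\sum_{n\le N}Z_n\one\{Z_n>\Gamma\}.
\]
The last term has mean at most $T\sup_n\E(Z_n^2;Z_n>\Gamma)$, which tends to zero. Each gap $\tau_{k+1}-\tau_k$ exceeds $\Gamma^2$ with conditional probability at least $1/2$, and at most $T$ of the first $K$ gaps do so. Thus $\pp(K\ge k)\le\pp(\mathrm{Bin}(k,\frac12)\le T)$, and $\E K^2$ is bounded.
\end{proof}

\begin{proposition}\label{donsker}
Let $S$ be a random walk in $\rr^d$ started at $0$, extended by $S(t)=S(\lfloor t\rfloor)$. Suppose that its steps have finite covariance matrix $\Sigma$ and that $\E S_I(1)=0$ for $I\in\calc$. Let $W$ be a centered Brownian motion with covariance $\Sigma$.
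\begin{itemize}
\item[(a)] If $\lambda_\Gamma\to\lambda>0$, then $\Gamma^{-1}H_N(S,\lambda_\Gamma\Gamma)$ converges in law to $H_T(W,\lambda)$, and the variables $\Gamma^{-1}\max_{p\le q\le N}H_{p,q}(S,\lambda_\Gamma\Gamma)$ are tight.
\item[(b)] The variables $\Gamma^{-1}H_N(S,\Gamma)$ are uniformly integrable along every sequence $\Gamma\to\infty$.
\item[(c)] The following limit exists in $[0,\infty)$:
\[
\kappa(\calc,\rho,\Sigma):=\lim_{T\to\infty}\frac1T\,\E H_T(W,1).
\]
\end{itemize}
\end{proposition}

\begin{proof}
If $\|f(t)-f'(t)\|\le\eta$ on $[0,T]$ and $\eta$ is small, then \eqref{few} gives
\[
H_T(f,\lambda+C\eta)-C\eta\le H_T(f',\lambda)\le H_T(f,\lambda-C\eta)+C\eta .
\]
Passage times of Lipschitz functions are finite, so by approximation those of continuous functions are finite too. For continuous $f$ the map $\lambda\mapsto H_T(f,\lambda)$ is then finite and convex, hence continuous. The display now shows that $H_T$ is jointly continuous at $(f,\lambda)$ for the uniform norm. Centering $S$ does not change $S_I$ for $I\in\calc$, so Donsker's theorem gives the convergence in (a). Tightness follows from $0\le\max_{p\le q\le N}H_{p,q}\le H_N+4\max_{I\in\calc,\,t\le N}|S_I(t)|$.

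By (a) with $T=1$ and \eqref{add}, Lemma~\ref{ui} applies to $Y_n=H_n(S,\Gamma)$. Also $H_N\ge S_I(N)$ for $I\in\calc$, and $S_I(N)/\Gamma$ is bounded in $L^2$. This proves (b). In particular $\E H_T(W,1)$ is finite. It is nonnegative, and by \eqref{add} it is subadditive and locally bounded in $T$. This proves (c).
\end{proof}

Brownian scaling gives
\begin{equation}\label{scale}
\kappa(\calc,\lambda\rho,\sigma^2\Sigma)=\frac{\sigma^2}{\lambda}\,\kappa(\calc,\rho,\Sigma).
\end{equation}
Adding one centered process to all the $W_I$ does not change $\E H_T$. So $\kappa$ depends on $\Sigma$ only through the variances of the differences $W_I(1)-W_J(1)$, $I,J\in\calc$. We now evaluate it when motion is free in one direction and has unit cost in the other.

\begin{proposition}\label{ring}
Let $\rho(i,j)=\one\{j<i\}$, let $\calc$ consist of all $r$-sets, and suppose that $\Var(W_i(1)-W_j(1))=2\sigma^2$ for $i\ne j$. Then $\kappa=r(d-r)\sigma^2$.
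\end{proposition}

By Proposition~\ref{donsker} we may use any convenient walk, and we use the letter counts of a random word. We show that its passage time is computed by the carrier process of the multicolor box-ball system. That process, its stationary law and its mean energy come from Kuniba, Lyu and Okado \cite{klo,kl}. Our task is to identify the energy with the passage time, which is done in Lemma~\ref{bellman}. Related max-plus descriptions of box-ball invariants and of the plactic monoid appear in \cite{lps,llps,jk}.

Assume $1\le r<d$, the case $r=d$ being trivial. List an $r$-set as $M(1)<\dots<M(r)$, and write $M\le M'$ if $M(k)\le M'(k)$ for all $k$. In that case $\rho(M,M')=0$. For a word $w$ in the alphabet $[d]$, let $V_w(I)$ be the largest total length of disjoint weakly increasing subwords $(u_i)_{i\in I}$, possibly empty, such that the letters of $u_i$ are at most $i$.

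\begin{lemma}\label{words}
\begin{itemize}
\item[(a)] $V_w$ depends only on the Knuth equivalence class of $w$.
\item[(b)] Let $w=K_1\cdots K_n$, where each $K_j$ is a strictly decreasing word, also regarded as a set. Then $V_w(I)$ is the maximum of $\sum_j|M_j\cap K_j|$ over chains of $r$-sets $M_1\le\dots\le M_n\le I$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The largest total length of $r$ disjoint weakly increasing subwords is a Knuth invariant, by Greene's theorem \cite[Section 3.1]{fulton}. Apply this to $w$ followed by the constant blocks $I(r)^h,\dots,I(1)^h$, where $h>|w|$. A weakly increasing subword meets at most one block, and an optimal family meets all of them. So the invariant equals $V_w(I)+rh$.

(b) Given a chain, assign the letter $M_j(k)$ to the $k$th subword whenever it lies in $K_j$. This shows that $V_w(I)$ is at least the maximum.

Conversely, take an optimal family of subwords and scan its letters from right to left. The \emph{bound} of $u_i$ is its most recently scanned letter, and is $i$ at the start. We maintain an $r$-set $M$, initially $I$, such that for every $x$ the set $M$ has at least as many elements $\ge x$ as there are bounds $\ge x$. When a letter $a$ is scanned, some bound is $\ge a$, so $M$ has a least element $e\ge a$. Replace $e$ by $a$. The count for $M$ changes only for $a<x\le e$, where it becomes one less than the count at $a$. For such $x$ the count of bounds is now also smaller than the count of bounds at $a$, since one bound equals $a$. So the property persists.

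Let $M_j$ be the set after $K_j$ has been scanned. These sets form a chain below $I$. The letters of $K_j$ are met in increasing order, so $M_j$ contains all those that are used.
\end{proof}

Fix $\ell\ge1$. Let $\calp$ be the set of semistandard tableaux with $r$ rows of length $\ell$ and entries in $[d]$. We identify a tableau with the word formed by its columns $K_1\le\dots\le K_\ell$, each read in decreasing order. We use the following standard facts \cite[Chapters 1--2 and Appendix A.2]{fulton}. Row insertion of a letter into an element of $\calp$, and likewise column insertion, is a bijection from $\calp\times[d]$ onto the set of tableaux of shape $(\ell+1,\ell^{r-1})$ or $(\ell^r,1)$. Consequently there is a bijection $(P,a)\mapsto(P',a')$ of $\calp\times[d]$ such that the words $Pa$ and $a'P'$ are Knuth equivalent. Put $\chi(P,a)=1$ for the first shape and $\chi(P,a)=0$ for the second. The second shape occurs exactly when $a'$ exceeds every entry of the first column of $P'$.

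\begin{lemma}\label{bellman}
For all $P\in\calp$, $a\in[d]$ and all $r$-sets $J$,
\[
\max_I\big\{V_P(I)+\one\{a\in I\}-\ell\rho(I,J)\big\}=V_{P'}(J)+\chi(P,a).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{words}(b), $V_{Pa}(I)=\max_{M\le I}\{V_P(M)+\one\{a\in M\}\}$. Also $\rho(M,J)\le\rho(I,J)$ when $M\le I$. With Lemma~\ref{words}(a), this shows that the left side equals
\begin{equation}\label{lhs}
\max_I\{V_{a'P'}(I)-\ell\rho(I,J)\}.
\end{equation}
A weakly increasing subword of $P'$ has length at most $\ell$. Take an optimal bijection $\phi:I\to J$ and discard the subwords $u_i$ with $\phi(i)<i$. This gives
\begin{equation}\label{lip}
V_{P'}(I)-\ell\rho(I,J)\le V_{P'}(J).
\end{equation}
Let $K_1,\dots,K_\ell$ be the columns of $P'$.

Suppose that $\chi=0$. A subword that uses $a'$ avoids $K_1$, and the other $r-1$ subwords leave a letter of $K_1$ unused. This letter can replace $a'$. So $V_{a'P'}=V_{P'}$, and the claim follows from \eqref{lip}.

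Suppose that $\chi=1$, so that $a'\le K_1(r)$. Since $V_{a'P'}\le V_{P'}+1$, inequality \eqref{lip} bounds \eqref{lhs} by $V_{P'}(J)+1$. For the reverse inequality it suffices to find a set $I$ and a chain $M'_1\le\dots\le M'_\ell\le I$ with
\begin{equation}\label{goal}
M'_1(r)=K_1(r),\qquad \sum_j|M'_j\cap K_j|\ge V_{P'}(J)+\ell\rho(I,J).
\end{equation}
Indeed, lowering the least element $\ge a'$ of $M'_1$ to $a'$ gives a set $M'_0\le M'_1$ that collects the extra letter.

Take an optimal chain $(M_j)$ for $V_{P'}(J)$. Replacing $M_j(k)$ by $\min(M_j(k),K_j(k))$ preserves the chain property, and an element of $K_j$ remains an element of $K_j$. So we may assume that $M_j\le K_j$. If $M_j=K_j$ for some $j$, replace $M_i$ by $K_i$ for all $i<j$. This gives \eqref{goal} with $I=J$. Otherwise put
\[
M'_j(k)=\min\big(M_j(k+1),K_j(k)\big)\quad(k<r),\qquad M'_j(r)=K_j(r),\qquad I=M'_\ell .
\]
These are $r$-sets and they form a chain. Since $I(k)\le J(k+1)$ for $k<r$, we have $\rho(I,J)\le1$. It remains to check that each column gains a letter. We drop the index $j$.

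If $M(k)=K(i)$, then $k\ge i$. This letter equals $M'(k-1)$ when $k>i$ and $M'(k)$ when $k=i$. So $M\cap K\subset M'$. Now let $k$ be the largest index with $M(k)<K(k)$. Either $k=r$ or $M(k+1)=K(k+1)>K(k)$. In both cases $K(k)\notin M$ and $M'(k)=K(k)$. This proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{ring}]
Let $P_0\in\calp$ and $a_1,a_2,\ldots\in[d]$ be independent and uniform. Define $P_n$ by $(P_{n-1},a_n)\mapsto(P_n,a_n')$, and put $\chi_n=\chi(P_{n-1},a_n)$. Since the map is a bijection, each $P_n$ is uniform. The number of tableaux of shape $\nu$ is $\prod_{i<j\le d}(\nu_i-\nu_j+j-i)/(j-i)$ by Weyl's formula. Hence
\[
\E\chi_n=\frac1d\prod_{j=2}^r\frac{j}{j-1}\prod_{j=r+1}^d\frac{\ell+j}{\ell+j-1}=\frac rd+\frac{r(d-r)}{d(\ell+r)} .
\]
Let $S_i(n)=\#\{t\le n:a_t=i\}-n/d$. Iterating Lemma~\ref{bellman} gives
\[
\max_{I_0,\dots,I_n}\Big\{V_{P_0}(I_0)+\sum_{t=1}^n\big(\one\{a_t\in I_{t-1}\}-\ell\rho(I_{t-1},I_t)\big)\Big\}=\max_JV_{P_n}(J)+\sum_{t=1}^n\chi_t .
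\]
Since $0\le V_P\le r\ell$, it follows that $|H_n(S,\ell)+nr/d-\sum_{t\le n}\chi_t|\le r\ell$. Take expectations with $n=\lfloor T\ell^2\rfloor$, divide by $\ell$, and apply Proposition~\ref{donsker} with $\Gamma=\ell$. For the Brownian limit of this walk we obtain $|\E H_T(W,1)-Tr(d-r)/d|\le r$. The walk has $\Var(S_i(1)-S_j(1))=2/d$, so the proposition holds for $\sigma^2=1/d$. The general case follows from \eqref{scale}.
\end{proof}

\begin{remark}\label{two}
If $\calc=\{I,J\}$, charging the whole round trip to one direction changes $H_T$ by a bounded amount. The case $d=2$ of Proposition~\ref{ring} and \eqref{scale} then give
\[
\kappa=\frac{\Var(W_I(1)-W_J(1))}{2\,(\rho(I,J)+\rho(J,I))}.
\]
Since $\kappa$ increases with $\calc$, it is positive for a general family unless all the processes $W_I$, $I\in\calc$, coincide.
\end{remark}

\section{Shape graphs with feedback}\label{feedback}

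We take the DAG-supported model of \cite{ras} and replace its acyclic graph by a strongly connected graph $G$ with costs satisfying \eqref{girth}. For an edge $e$ from $j$ to $i$, let $L_e$ be the matrix with a single $1$ in position $(i,j)$. For $0<\veps<1$ define $\cala^\veps$ by
\begin{equation}\label{model}
A_n^\veps=D_n+\sum_{e\in E}\veps^{c_e}\,b_n(e)\,L_e ,
\end{equation}
where $D_n$ is a real diagonal matrix, the couplings $b_n(e)$ are real, and neither depends on $\veps$. Edges of cost zero give couplings of order one. Only the cycles are required to be weak.

Put $\xi_n(i)=\log|D_n(i,i)|$ and $\mu_i=\E\xi_1(i)$, and let $\Sigma$ be the covariance matrix of $\xi_1$. Let
\[
\beta^{(r)}=\max_{|I|=r}\sum_{i\in I}\mu_i .
\]
We call the maximizing $r$-sets \emph{critical}, denote their family by $\calc_r$, and set $\kappa_r=\kappa(\calc_r,\rho,\Sigma)$. An edge $e$ from $i$ to $j\ne i$ is \emph{essential} if $c_e=\rho(i,j)$ and every path from $i$ to $j$ with two or more edges costs more. Our main result is as follows.

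\begin{theorem}\label{main}
Let $(D_n,b_n)_{n\ge1}$ be i.i.d., and suppose that all $\xi_1(i)$ and $\log^+|b_1(e)|$ are square integrable.
\begin{itemize}
\item[(a)] For each $r\in[d]$, as $\veps\to0$,
\begin{equation}\label{asym}
\gamma_1(\cala^\veps)+\dots+\gamma_r(\cala^\veps)\le\beta^{(r)}+\frac{\kappa_r+o(1)}{\log(1/\veps)} .
\end{equation}
\item[(b)] Equality holds in \eqref{asym} for every $r$ under the following two conditions.
\begin{itemize}
\item[(i)] For no essential edge $e$ is $b_1(e)$ a.s.\ equal to a measurable function of $D_1$ and the other couplings $b_1(e')$, $e'\neq e$.
\item[(ii)] For some $\veps_0>0$, each $A_1^\veps$ with $\veps<\veps_0$ is a.s.\ invertible, and the variables $(\log^+\|(A_1^\veps)^{-1}\|)^2$, $\veps<\veps_0$, are uniformly integrable.
\end{itemize}
\item[(c)] Equality also holds for $r=1$ if $D_1$ and all the $b_1(e)$ are nonnegative and $\pp(b_1(e)>0)>0$ for each essential edge $e$.
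\end{itemize}
\end{theorem}

Condition (i) holds if the couplings are nonconstant and independent of each other and of $D_1$. Random signs are an example, so no density is needed. Condition (ii) holds if $\xi_1$ and $b_1$ are bounded, because \eqref{girth} then implies that $\det A_1^\veps\to\det D_1$ uniformly. The constants $\kappa_r$ do not depend on the law of the couplings.

\subsection{Theorem~\ref{main} in practice}

The theorem is applied in three steps.
\begin{enumerate}
\item \textit{Split the graph.} If it is not strongly connected, treat its components separately by Lemma~\ref{fkl}.
\item \textit{Find the ties.} Sort the means $\mu_i$ and list the critical sets. If there is only one, then $\kappa_r=0$.
\item \textit{Compute the distances.} Find $\rho$ between the critical sets, and evaluate or compare $\kappa_r$ using Proposition~\ref{ring} and Remark~\ref{two}.
\end{enumerate}
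We carry this out first for perturbations of a triangular cocycle. After a permutation of the coordinates, every DAG-supported cocycle is triangular.

\begin{corollary}\label{tri}
Let $(U_n,F_n)$ be i.i.d.\ pairs of real $d\times d$ matrices with $U_n$ upper triangular, and let $A_n^\veps=U_n+\veps F_n$. Suppose that $\xi_1(i)=\log|U_1(i,i)|$, $\log^+\|U_1\|$ and $\log^+\|F_1\|$ are square integrable.
\begin{itemize}
\item[(a)] Let $\beta=\max_i\mu_i$ be attained at exactly $m$ indices, and let $v$ be the maximum of $\Var(\xi_1(i)-\xi_1(j))$ over these indices. Then
\[
\gamma_1(\cala^\veps)\le\beta+\frac{(m-1)v+o(1)}{2\log(1/\veps)} .
\]
\item[(b)] Assume condition {\rm(ii)}, and that none of the $d$ entries $U_1(1,2),\dots,U_1(d-1,d),F_1(d,1)$ is a.s.\ a function of the other entries of $(U_1,F_1)$. Suppose that exactly $m$ indices have mean $\mu$, that $\Var(\xi_1(i)-\xi_1(j))=2\sigma^2$ for any two of them, and that $h$ indices have a larger mean. Then
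\[
\gamma_{h+j}(\cala^\veps)=\mu+\frac{(m+1-2j)\,\sigma^2+o(1)}{\log(1/\veps)},\qquad j=1,\dots,m .
\]
In particular, the constant in {\rm(a)} cannot be lowered.
\end{itemize}
\end{corollary}

\begin{proof}
Use an edge $j\to i$ of cost $0$ for each entry $U(i,j)$ with $i<j$, and an edge $j\to i$ of cost $1$ for each entry $F(i,j)$. Then $\rho(j,i)=\one\{i>j\}$, which is the distance of Proposition~\ref{ring} with the order of the indices reversed. The essential edges are those of the $d$ listed entries.

In (b), a critical $(h+j)$-set consists of the $h$ indices of larger mean and any $j$ of the $m$ tied ones. The common part affects neither $\rho$ nor the differences $W_I-W_J$. So Proposition~\ref{ring} gives $\kappa_{h+j}=j(m-j)\sigma^2$ for $0\le j\le m$, with $\kappa_0:=0$. Apply Theorem~\ref{main}(b) and subtract consecutive sums.

For (a) we use the Sudakov--Fernique inequality \cite[Theorem 2.2.3]{at}: of two a.s.\ bounded Gaussian processes with the same means, the one whose increments all have larger variance has the larger expected supremum. Here the process is indexed by the paths in the definition of $H_T$. For two paths $i(t)$ and $j(t)$ the variance of the increment is $\int_0^T\Var(\xi_1(i(t))-\xi_1(j(t)))\,dt$. This is at most its value for independent Brownian motions of variance $v/2$. Hence $\kappa_1\le(m-1)v/2$, and Theorem~\ref{main}(a) applies.
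\end{proof}

\begin{example}[A ring]
Let $G$ be the cycle $1\to2\to\dots\to d\to1$ with all costs equal to $1$. Let the diagonal entries be i.i.d., with logarithmic mean $\mu$ and variance $\sigma^2$. Here $\rho(i,j)=j-i+d\,\one\{j<i\}$. The terms $j-i$ telescope along a path, so $\kappa_r=r(d-r)\sigma^2/d$. Under the assumptions of Theorem~\ref{main}(b),
\[
\gamma_j(\cala^\veps)=\mu+\frac{(d+1-2j)\sigma^2+o(1)}{d\,\log(1/\veps)},\qquad j\in[d].
\]
For $d=2$, part (c) and Remark~\ref{two} also recover the Ising asymptotics quoted in the introduction, under finite variance.
\end{example}

\begin{example}[Cancellation]
Condition (i) cannot simply be dropped. Let $a_1,a_2$ be i.i.d.\ and uniform on $[1,2]$, and let $U=\left(\begin{smallmatrix}a_1&a_2-a_1\\0&a_2\end{smallmatrix}\right)$. For $U+\veps F$ with bounded $F$ we have $\kappa_1=\sigma^2:=\Var(\log a_1)$. However, the constant matrix $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ conjugates $U$ to its diagonal part. In the new basis both directions cost $1$, so \eqref{asym} holds with $\sigma^2/2$ in place of $\kappa_1$.
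\end{example}

\subsection{Proof of Theorem~\ref{main}}

Put $\Gamma=\log(1/\veps)$ and $N=\lfloor T\Gamma^2\rfloor$. We expand the minors of $X_N$ into monomials in the couplings. On this time scale only monomials of bounded degree matter, and the largest of them is described by a passage time. This gives the upper bound. For the lower bound we must show that the monomials do not cancel.

Fix $r$, and multiply the cocycle by a positive constant so that $\beta^{(r)}=0$. Let $S(n)=\xi_1+\dots+\xi_n$. Then $S_I$ is centered for critical $I$ and has negative drift for the other $r$-sets. Passage times refer to $\calc=\calc_r$, and $X_{p,q}=A^\veps_q\cdots A^\veps_{p+1}$.

\medskip\noindent\textbf{A good event.}
For $z>0$ consider the following conditions, where $0\le p\le q\le N$ are arbitrary integers.
\begin{itemize}
\item[(G1)] $\|S(q)-S(p)\|\le z$ whenever $q-p\le\Gamma^{3/4}$.
\item[(G2)] $S_J(q)-S_J(p)\le S_I(q)-S_I(p)+z$ whenever $I$ is critical and $J$ is a noncritical $r$-set.
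\item[(G3)] $|b_t(e)|\le e^z$ for all $t\le N$ and all edges.
\end{itemize}
For $z=\eta\Gamma$ with fixed $\eta>0$, each has probability tending to one. Indeed, by Donsker's theorem the increments of the centered walk are, in probability, uniformly $O(\Gamma)$ on $[0,N]$ and uniformly $o(\Gamma)$ over intervals of length at most $\Gamma^{3/2}$. This gives (G1), and (G2) for short intervals. On longer intervals the negative drift of $S_J-S_I$ dominates. Finally $N\,\pp(\log^+|b_1(e)|>\eta\Gamma)\to0$ by square integrability.

We may therefore fix a deterministic $z$ with $\sqrt\Gamma\le z=o(\Gamma)$ for which (G1)--(G3) hold with probability tending to one. Put $y=\sqrt{z\Gamma}$, so that
\[
\log N=o(z),\qquad z=o(y),\qquad y=o(\Gamma).
\]

\medskip\noindent\textbf{The expansion.}
Think of an $r$-set as the positions of $r$ particles. In one \emph{step} each particle rests or crosses one edge, and the new positions must be distinct. A \emph{trajectory} $\pi$ on $(p,q]$ consists of an initial set $I_p$ and of steps at times $p+1,\dots,q$, which produce sets $I_{p+1},\dots,I_q$. Its \emph{jumps} are the pairs $(t,e)$ such that $e$ is crossed at time $t$. Let $|\pi|$ be their number and $c(\pi)$ their total cost. A trajectory is determined by its jumps and its final set. Each particle follows a walk in $G$, so \eqref{girth} gives
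\begin{equation}\label{jumps}
|\pi|\le C(1+c(\pi)).
\end{equation}
By the Leibniz and Cauchy--Binet formulas, the $(J,I)$ entry of $\wedge^rX_{p,q}$ is
\begin{equation}\label{expand}
\sum_{\pi:\,I\to J}u(\pi)\prod_{(t,e)\in\pi}b_t(e),\qquad u(\pi)=\pm\,\veps^{c(\pi)}\prod_{t}\ \prod_{i\text{ rests at time }t}D_t(i,i).
\end{equation}
The sign is the product of the signs of the steps, viewed as bijections between ordered sets. Define
\[
\val(\pi)=\sum_{t=p+1}^q\sum_{i\in I_{t-1}}\xi_t(i)-\Gamma c(\pi).
\]
Under (G1),
\begin{equation}\label{coef}
\big|\log|u(\pi)|-\val(\pi)\big|\le z|\pi| .
\end{equation}
Under (G2), for every $\lambda>0$,
\begin{equation}\label{proj}
\val(\pi)\le H_{p,q}(S,\lambda)-(\Gamma-\lambda)c(\pi)+z(|\pi|+1).
\end{equation}
To see this, note that $I_{t-1}$ is constant on each of at most $|\pi|+1$ time intervals. Where it is noncritical, replace it by the last critical set visited. If there is none, use the first one visited later, or a fixed critical set if none is ever visited. By (G2) we lose at most $z$ per interval. The new sequence has $\rho$-cost at most $c(\pi)$, because a part of $\pi$ leading from $I$ to $J$ costs at least $\rho(I,J)$.

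\begin{lemma}[Upper bound on a window]\label{upper}
For large $\Gamma$, conditions {\rm(G1)--(G3)} imply that
\[
\log\|\wedge^rX_{p,q}\|\le H_{p,q}(S,\Gamma-y)+2y\qquad\text{for all }0\le p\le q\le N.
\]
\end{lemma}

\begin{proof}
At most $\binom dr(N|E|)^m$ trajectories have $m$ jumps. By (G3), \eqref{jumps}, \eqref{coef} and \eqref{proj} with $\lambda=\Gamma-y$, each contributes to \eqref{expand} at most
\[
\exp\big(H_{p,q}(S,\Gamma-y)+y+z+m(3z-y/C)\big)
\]
in absolute value. Since $N|E|\exp(3z-y/C)\to0$, summing over $m$ proves the lemma.
\end{proof}

\begin{proof}[Proof of (a)]
By Lemma~\ref{upper} and Proposition~\ref{donsker}(a) with $T=1$, Lemma~\ref{ui} applies to $Y_n=\log\|\wedge^rX_n\|$, with $Z_n=\log^+\|\wedge^rA_n^\veps\|$. So $Y_N^+/\Gamma$ is uniformly integrable. With probability tending to one, $Y_N/\Gamma$ is bounded above by a variable that converges in law to $H_T(W,1)$. Hence $\limsup\E Y_N/\Gamma\le\E H_T(W,1)$. By \eqref{king},
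\[
\limsup_{\veps\to0}\Gamma\Lambda_r(\cala^\veps)\le\frac1T\,\E H_T(W,1).
\]
Let $T\to\infty$.
\end{proof}

For the lower bound we use two standard inequalities. The first is the Kolmogorov--Rogozin inequality \cite{rog}. If each of $n$ independent real variables gives mass at most $1-\theta$ to every interval of length $h$, then their sum gives mass at most $C_0/\sqrt{n\theta}$ to every such interval, where $C_0$ is absolute. The second is decoupling. If $\zeta_1^0,\dots,\zeta_m^0$ are independent random vectors and $\zeta_1^1,\dots,\zeta_m^1$ are independent copies, then $m$ applications of the Cauchy--Schwarz inequality give, for any measurable set $B$,
\begin{equation}\label{dec}
\pp\big((\zeta_1^0,\dots,\zeta_m^0)\in B\big)^{2^m}\le\pp\big((\zeta_1^{\omega_1},\dots,\zeta_m^{\omega_m})\in B\text{ for all }\omega\in\{0,1\}^m\big).
\end{equation}
The use of \eqref{dec} for anticoncentration of polynomials is due to Costello, Tao and Vu \cite{ctv}.

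In the rest of the proof, $x$ ranges over the unit vectors of $\wedge^r\rr^d$ in case (b), and over the nonnegative unit vectors in case (c).

\begin{lemma}[Absence of cancellation]\label{lower}
Under condition {\rm(i)}, or under the assumptions of {\rm(c)},
\[
\lim_{\Gamma\to\infty}\ \sup_x\ \pp\big(\log\|\wedge^rX_N\,x\|<H_N(S,\Gamma)-(\rho_*+1)\Gamma\big)=0 .
\]
\end{lemma}

\begin{proof}
Fix $L>0$ and let $\Omega_L$ be the event that (G1) and (G2) hold and
\[
|H_N(S,\Gamma)|+|H_N(S,\Gamma/2)|\le L\Gamma .
\]
This event depends only on $D_1,\dots,D_N$. By Proposition~\ref{donsker}(a), $\limsup_\Gamma\pp(\Omega_L^c)\to0$ as $L\to\infty$. It therefore suffices to work on $\Omega_L$. Implied constants below may depend on $L$, but not on $x$ or $\Gamma$.

Give a trajectory on $(0,N]$ the \emph{score}
\[
\log|x(I_0)|+\val(\pi)+y|\pi| .
\]
Let $\pi_*$ maximize the score, with ties broken by a fixed rule. Write $s_*$ for its score and $m=|\pi_*|$. This choice does not involve the couplings. The bonus $y|\pi|$ will make the monomials of degree greater than $m$ negligible.

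\smallskip\noindent\emph{Step 1: itineraries.}
A \emph{move} takes one particle along an edge to an empty vertex. An \emph{itinerary} consists of successive moves $I^0\to\dots\to I^n$ along edges $e_1,\dots,e_n$, together with integer times $0=t_0\le t_1\le\dots\le t_{n+1}=N$. Its score is
\[
\log|x(I^0)|+\sum_{k=0}^n\big(S_{I^k}(t_{k+1})-S_{I^k}(t_k)\big)-\Gamma\sum_{k=1}^nc_{e_k}+yn .
\]
If $0<t_1<\dots<t_n$, it is a trajectory with the same score. Put $R=\lfloor\sqrt\Gamma\rfloor$ and
\begin{equation}\label{win}
Q_k=\min(t_k,N-nR)+\{(k-1)R+1,\dots,kR\},\qquad k\in[n].
\end{equation}
When $n=O(1)$, these are disjoint increasing intervals in $[N]$, and all points of $Q_k$ are within $nR\le\Gamma^{3/4}$ of $t_k$. By (G1), moving each $t_k$ to any point of $Q_k$ produces a trajectory and changes the score by $O(z)$. In particular,
\begin{equation}\label{star}
\text{an itinerary with $O(1)$ moves has score at most $s_*+O(z)$.}
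\end{equation}

We also need to move particles past one another. Suppose that $i\in I$, $j\notin I$, and a simple path from $i$ to $j$ is given. Slide the last particle on the path to $j$, then the preceding particle to the place just vacated, and so on. These moves use each edge of the path once and turn $I$ into $(I\setminus\{i\})\cup\{j\}$. Since an optimal bijection may fix $I\cap J$, any $I$ can be turned into any $J$ by at most $rd$ moves of total cost $\rho(I,J)$.

\smallskip\noindent\emph{Step 2: the structure of $\pi_*$.}
Take a path with integer times that comes within $1$ of the supremum $H_N(S,\Gamma)$. Comparison with $H_N(S,\Gamma/2)$ shows that its $\rho$-cost is at most $2L+1$. By \eqref{few} it has $O(1)$ transitions. Precede it, at time $0$, by a transition from a set $I$ with $|x(I)|=1$, and realize all transitions by sliding. Then \eqref{star} gives
\begin{equation}\label{best}
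s_*\ge H_N(S,\Gamma)-\rho_*\Gamma-O(z).
\end{equation}
On the other hand, \eqref{proj} gives $s_*\le L\Gamma-\Gamma c(\pi_*)/2+z(m+1)+ym$. Together with \eqref{jumps}, these bounds imply that $m=O(1)$.

The edges crossed in one step of $\pi_*$ form vertex-disjoint paths and cycles, and the last vertex of each path was empty before the step. Delete the cycles, and perform the jumps along each path in turn, starting with the last edge. This yields an itinerary with the same occupied sets between steps. Had a cycle been deleted, the score would have risen by at least $g\Gamma-my$, contrary to \eqref{star}. So the itinerary has $m$ moves and score $s_*$.

Its edges $e_1,\dots,e_m$ are all essential. Otherwise we could replace one move by sliding along a path of least cost that is either cheaper or has more edges. For large $\Gamma$ this raises the score by at least $y$, again contrary to \eqref{star}. From now on $I^0,\dots,I^m$ and $Q_1,\dots,Q_m$ belong to this itinerary.

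\smallskip\noindent\emph{Step 3: the coefficients.}
Let $\Phi$ be the coordinate $I^m$ of $\wedge^rX_N\,x$, and put $\Theta=\exp(s_*-my)$. By \eqref{expand}, $\Phi$ is a multilinear polynomial in the couplings, and distinct trajectories give distinct monomials. Write $\Phi=\Phi_{\le m}+\Phi_{>m}$ according to degree. By maximality of $s_*$ and \eqref{coef}, a coefficient of degree $m+j$ has modulus at most $\Theta\exp(-jy+(m+j)z)$. So under (G3), for large $\Gamma$,
\begin{equation}\label{tail}
|\Phi_{>m}|\le\Theta\sum_{j\ge1}\big(N|E|\exp(2z)\big)^{m+j}\exp(-jy)\le\Theta\exp(-y/2).
\end{equation}

For $(t_1,\dots,t_m)\in Q_1\times\dots\times Q_m$, consider the coefficient of $\prod_kb_{t_k}(e_k)$. Changing $t_k$ within $Q_k$ leaves the sign in \eqref{expand} unchanged. It affects only factors $D_t(i,i)$ with $t\in Q_k$, in a way that does not depend on the other times. The coefficient therefore has the form
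\begin{equation}\label{rank}
u_0\prod_{k=1}^m\psi_k(t_k),\qquad |u_0|=\Theta\exp(O(z)),\qquad|\psi_k(t)|=\exp(O(z)).
\end{equation}
Here we normalize by $\psi_k(\min Q_k)=1$, and the sizes follow from Step 1 and \eqref{coef}.

\smallskip\noindent\emph{Step 4: anticoncentration.}
Under (i), call $(t,e)$ \emph{free} if the conditional law of $b_t(e)$, given $D_t$ and the other couplings at time $t$, gives mass at most $1-\theta$ to every interval of length $\theta$. In case (c), call it free if $b_t(e)\ge\theta$. In both cases we can fix $\theta>0$ such that $(t,e)$ is free with probability at least $\theta$ for every essential $e$. These events are independent for different $t$. By Hoeffding's inequality and a union bound, the following holds with probability tending to one.
\begin{itemize}
\item[(G4)] For each essential edge, every $R$ consecutive times in $[N]$ include at least $\theta R/2$ free ones.
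\end{itemize}

We claim that $|\Phi|>\Theta\exp(-y/2)$ on $\Omega_L$, outside an event whose probability tends to zero uniformly in $x$. In case (c) all monomials are nonnegative, and under (G4) it suffices to choose a free time in each $Q_k$ and use \eqref{rank}.

Now assume (i). By \eqref{tail} it is enough to show that the event
\begin{equation}\label{small}
|\Phi_{\le m}|\le2\Theta\exp(-y/2)
\end{equation}
is unlikely. If $m=0$, then $|\Phi_{\le m}|=\Theta$ and there is nothing to prove. Let $m\ge1$. Condition on the diagonal matrices, which determine the itinerary, and then on all couplings except the vectors $\zeta_k^0=(b_t(e_k))_{t\in Q_k}$. Since the $Q_k$ are disjoint, all coordinates of these vectors are conditionally independent. The conditioning also determines which pairs $(t,e_k)$, $t\in Q_k$, are free. By (G4) we may assume that each $Q_k$ contains at least $\theta R/2$ of them.

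Let $\zeta_k^1=(b'_t(e_k))_{t\in Q_k}$ be conditionally independent copies. The alternating sum of $\Phi_{\le m}$ over $\omega\in\{0,1\}^m$ removes every monomial that misses one of the $m$ vectors. Those that remain have degree at most $m$, so they are exactly the monomials in \eqref{rank}. Thus
\[
\sum_\omega(-1)^{\omega_1+\dots+\omega_m}\,\Phi_{\le m}(\zeta_1^{\omega_1},\dots,\zeta_m^{\omega_m})=u_0\prod_{k=1}^m\ \sum_{t\in Q_k}\psi_k(t)\big(b_t(e_k)-b_t'(e_k)\big).
\]
If \eqref{small} holds for every $\omega$ and $\Gamma$ is large, one of the $m$ sums on the right has modulus at most $\exp(-y/(3m))$. At a free time, $\psi_k(t)b_t(e_k)$ gives mass at most $1-\theta$ to every interval of length $2\exp(-y/(3m))$, because $z=o(y)$. Condition further on the copies and on the terms that are not free. The Kolmogorov--Rogozin inequality shows that each sum is this small with probability $O(R^{-1/2})$. By \eqref{dec}, the conditional probability of \eqref{small} is $O(R^{-1/2^{m+1}})$. This tends to zero, since $m=O(1)$, and the claim follows.

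Finally, by \eqref{best},
\[
\log\big(\Theta\exp(-y/2)\big)\ge H_N(S,\Gamma)-\rho_*\Gamma-O(y).
\]
As $y=o(\Gamma)$, this proves the lemma.
\end{proof}

\begin{proof}[Proof of (b) and (c)]
Let $x=x_\Gamma$ be arbitrary and put $Y_n=-\log\|\wedge^rX_n\,x\|$. We check the hypotheses of Lemma~\ref{ui}. In case (b) take $Z_n=\log^+\|\wedge^r(A_n^\veps)^{-1}\|$ and use (ii). In case (c) take $Z_n=\|\xi_n\|$, since $A_n^\veps x'\ge D_nx'$ entrywise for $x'\ge0$. With $N_1=\lfloor\Gamma^2\rfloor$ we have
\[
\max_{j\le N_1}Y_j\le Y_{N_1}+\max_{j\le N_1}\log\|\wedge^rX_{j,N_1}\| .
\]
By Lemmas~\ref{upper} and~\ref{lower} and Proposition~\ref{donsker}(a), there is a constant $M$ such that the right side is at most $M\Gamma$ with probability at least $1/2$, for all $x$ and all large $\Gamma$. Since the matrices are i.i.d., the same bound holds for the increments after any time $n$, conditionally on the past. So $Y_N^+/\Gamma$ is uniformly integrable.

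Combining this with Lemma~\ref{lower} and Proposition~\ref{donsker}(a),(b), we obtain
\[
\liminf_{\Gamma\to\infty}\ \frac1\Gamma\inf_x\E\log\|\wedge^rX_N\,x\|\ge\E H_T(W,1)-\rho_*-1 .
\]
By independence, $\E\log\|\wedge^rX_{jN}\|\ge j\inf_x\E\log\|\wedge^rX_N\,x\|$ for every $j$. Hence \eqref{king} gives
\[
\liminf_{\veps\to0}\Gamma\Lambda_r(\cala^\veps)\ge\frac{\E H_T(W,1)-\rho_*-1}{T}.
\]
Letting $T\to\infty$ completes the proof.
\end{proof}

\section{Discussion and outlook}\label{disc}

\paragraph{The source of the correction.}
Under (S), the proliferation of monomials does not affect the exponent. With weak feedback it is still negligible to leading order, since on a window of length $\Gamma^2$ it contributes only $o(\Gamma)$. The correction comes from the fluctuations of tied diagonal entries. A trajectory gains by switching to whichever entry is currently growing faster, and it pays a multiple of $\Gamma$ for each completed cycle.

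\paragraph{Other graphs.}
We evaluated $\kappa_r$ for two critical sets, and for triangular patterns and rings with equal variances. For other graphs, \eqref{add} gives $0\le T^{-1}\E H_T(W,1)-\kappa_r\le\rho_*/T$. We do not know a closed formula, for instance for the complete graph with equal costs.

\paragraph{Matrix-valued loops and dependence.}
Theorem~\ref{acyclic} covers the full setting of \cite{ras}. Theorem~\ref{main} is proved only for i.i.d.\ sequences whose uncoupled part is diagonal. It would be natural to replace the diagonal entries by irreducible matrix blocks, or independence by a mixing condition. We have not done either.

\paragraph{Finer asymptotics.}
We obtain no rate for the $o(1)$ term, whereas for the Ising matrix further terms are known under stronger assumptions \cite{cggh,col2}. When $\kappa_r=0$, our theorem does not identify the order of the correction.

\end{document}
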